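\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\hP}{\hat{P}}
\newcommand{\hR}{\hat{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Reg}{\mathrm{Regret}}

\title{The Price of Robustness in Reinforcement Learning:\\ Observation Attacks and General Policy Execution Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust reinforcement learning (RL) agent is trained in a clean environment and judged by its worst-case return when its policy is not executed as intended. Liu, Zhou, Liu and Lai showed that robustness costs no extra samples when an adversary overwrites each action with probability $\rho$. In this paper, we find the cost for general execution uncertainty in MDPs with $S$ states, $A$ actions and horizon $H$. We give one algorithm for all uncertainty sets. For every rectangular set, its leading term is the non-robust one. For an arbitrary set, the leading term of the sample complexity grows by a factor of at most $1+S\Gamma/H$, where $\Gamma$ is the gap between the ordinary and the robust optimal values. We then prove that this factor is unavoidable for attacks on observations, even when each state can be confused with only one other state. If each observation is attacked with probability $\rho$, and $\lambda=\min\{1,\rho H\}$, the minimax regret over $K$ episodes in this model is
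\[
\widetilde\Theta\Big(\min\{HK,\sqrt{SAH^3K}\}+\min\{\lambda HK,\sqrt{\lambda S^2AH^3K}\}\Big)
\]
for all $K$ and $\rho$, provided that $H$ is at least logarithmic in $S$. In particular, state-adversarial MDPs need $\widetilde\Theta(S^2AH^3/\epsilon^2)$ episodes, a factor of $S$ more than ordinary or action robust MDPs.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) agents are often trained in a simulator and then deployed where sensors and actuators can fail or be attacked. Robust RL looks for a policy with a good worst-case return under such perturbations. They may affect the observations \cite{zhang2020,sun2022}, the actions \cite{tessler2019,liu2023}, the transitions \cite{shi2023,lu2024} or the rewards \cite{li2026}. A basic question is how much more data a robust policy requires than an ordinary one.

Perturbations of actions and of observations have a common form. The environment is intact, but the executed policy differs from the chosen policy $\pi$. Liu, Zhou, Liu and Lai \cite{liu2023} formulate this policy execution uncertainty through a general set $\Pi(\pi)$ of policies that might be executed. They solve the case introduced in \cite{tessler2019}, where an adversary picks the action with probability $\rho$. Their ARRLC algorithm has regret $\widetilde\cO(\sqrt{SAH^3K}+S^2AH^3)$, whose leading term matches the lower bound for ordinary RL. For this uncertainty set, robustness is statistically free.

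This leaves open whether robustness is free in general. The main test case is an attack on the observations, a standard threat model in deep RL \cite{zhang2020,zhang2021,sun2022}. Such an attack couples the decisions at different states, so the optimal robust policy no longer satisfies a Bellman equation on the state space. To our knowledge, its minimax sample complexity was unknown even for tabular MDPs.

In this paper, we determine the price of robustness up to logarithmic factors. Our contributions are the following.
\begin{itemize}
\item We give an algorithm, Robust planning after Uncertainty-Seeking Exploration (RUSE), whose data collection does not depend on the uncertainty set. For every rectangular set it attains the bound of \cite{liu2023}, without simulating an adversary in the environment.
\item For an arbitrary set, including history-dependent ones, RUSE needs $\widetilde\cO((1+S\Gamma/H)SAH^3/\epsilon^2+S^2AH^2/\epsilon)$ episodes. Here $\Gamma$ is the return that even the best robust policy loses to the adversary. The algorithm does not need to know $\Gamma$.
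\item Our main result is a matching lower bound for observation attacks. It gives the minimax regret for every $K$ and every attack probability $\rho$, on every confusion graph of bounded degree without isolated states. It holds for agents with or without memory. Robustness stops being free at $\rho\approx 1/(SH)$, and it costs a full factor of $S$ from $\rho\approx1/H$ on.
\end{itemize}
Against a Markov policy, an observation attacker is weaker than the action attacker of \cite{liu2023}, who can imitate it. Learning the best defense against the weaker attacker can nevertheless take $S$ times more data.

\section{Related work}

We discuss the work closest to our model and our proofs. Uncertain transitions \cite{shi2023,lu2024} and adversarial rewards \cite{li2026} change the environment itself, and we do not treat them.

\paragraph{Action robust RL} \cite{tessler2019} introduce the probabilistic and the noisy action robust MDP. \cite{liu2023} prove minimax optimal bounds for the probabilistic model, and we adopt their protocol and their notion of regret. A rectangular set defines a turn-based Markov game. Our proof for such sets therefore reuses ideas from \cite{liu2023} and from the analysis of Nash value iteration \cite{liu2021}.

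\paragraph{Observation robust RL} \cite{zhang2020} introduce the state-adversarial MDP, and \cite{zhang2021} train agents with memory for it. \cite{sun2022} view an observation attack as a perturbation of the policy, as we do. \cite{mcmahan2024} show that computing an optimal defense is NP-hard in general. Among non-adversarial models, \cite{chen2023} study delayed and missing observations. \cite{lee2023} study partial observability when the true states are revealed in training and the emission kernel is unknown. In our setting the perturbation model is known, and all the difficulty comes from the transitions. In supervised learning, robustness is known to require more data in some models \cite{schmidt2018}.

\paragraph{Episodic RL and reward-free exploration} The minimax regret of ordinary RL is $\widetilde\Theta(\min\{HK,\sqrt{SAH^3K}\})$ \cite{azar2017,domingues2021,zhang2024}. Reward-free exploration \cite{jin2020} can be done in $\widetilde\cO(S^2AH^3/\epsilon^2)$ episodes \cite{menard2021}. Our exploration rule is a variant of the $1/N$ bonus of \cite{menard2021}, whose analysis essentially gives the case $\Gamma=H$ of Theorem~\ref{thm:general} for Markov policies. The $S^2$ lower bound of \cite{jin2020} relies on planning for exponentially many reward functions. Ours has one known reward function and one known uncertainty set. \cite{li2024} remove a factor of $S$ for fixed rewards, and \cite{yin2021} obtain sharper uniform evaluation near the empirical optimal policy. Lemma~\ref{lem:eval} is a localized bound of this kind that covers all history-dependent policies.

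\paragraph{Lower bounds by moment matching} Our hard instances use two priors with equal moments, obtained from best polynomial approximation. This method comes from the estimation of nonsmooth functionals \cite{lepski1999,cai2011,jiao2018}. We show that observation robustness creates such a functional, and we embed many copies of it using the tree construction of \cite{domingues2021}.

\section{Problem formulation}\label{sec:model}

\paragraph{Tabular MDPs} An episodic MDP $(\cS,\cA,H,P,R)$ has $S$ states, $A$ actions, $H$ steps and a fixed initial state $s_1$. Taking action $a$ in state $s$ at step $h$ gives a random reward in $[0,1]$ with mean $R_h(s,a)$, and a next state drawn from $P_h(\cdot|s,a)$.

A policy $\sigma$ maps each history $\tau_h=(s_1,a_1,\dots,s_h)$ to a distribution in $\Delta_{\cA}$. It is Markov if it depends only on $(h,s_h)$. Let $v^\sigma_h(\tau_h)$ be its expected remaining reward, and let $v_h^*(s)$ be the ordinary optimal value. Without a subscript, a value refers to step $1$ and state $s_1$.

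\paragraph{Policy execution uncertainty} An \emph{execution model} consists of a class $\cC$ of policies and, for each $\pi\in\cC$, a nonempty set $\Pi(\pi)$ of policies. It is known to the learner and does not depend on $(P,R)$. The robust value, the optimal robust value and the \emph{cost of robustness} are
\[
V^\pi=\min_{\sigma\in\Pi(\pi)}v^\sigma,\qquad V^*=\max_{\pi\in\cC}V^\pi=V^{\pi^*},\qquad \Gamma=v^*-V^*\in[0,H].
\]
As in \cite{liu2023}, we assume that maxima and minima are attained.

The model has \emph{level} $\rho$ if $\cC$ contains every deterministic Markov policy $\pi$, and for such $\pi$ every $\sigma\in\Pi(\pi)$ satisfies $\sigma_h(\pi_h(s_h)|\tau_h)\ge1-\rho$. We write $\lambda=\min\{1,\rho H\}$.

\paragraph{Rectangular uncertainty sets} The model is \emph{rectangular} if $\cC$ is the class of Markov policies and $\Pi(\pi)=\otimes_{h,s}\Pi_{h,s}(\pi_h(\cdot|s))$, for arbitrary sets $\Pi_{h,s}(p)\subseteq\Delta_{\cA}$. The model of \cite{liu2023} is $\Pi_{h,s}(p)=(1-\rho)p+\rho\Delta_{\cA}$. Balls around $p$ in total variation, KL divergence or Wasserstein distance are other examples.

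\paragraph{Observation attacks} Let $\cG$ be an undirected \emph{confusion graph} on $\cS$, and let $B(s)$ consist of $s$ and its neighbors. At each step, independently with probability $\rho$, an attacker chooses the observation $o_h\in B(s_h)$. Otherwise $o_h=s_h$. The attacker sees the whole past and may randomize. The agent applies $\pi$ to $(o_1,a_1,\dots,o_h)$.

The conditional law of $a_h$ given the true history $\tau_h$ does not depend on $P$, because the transition probabilities cancel. It therefore defines a policy, and $\Pi(\pi)$ is the set of these policies over all attackers. We allow any class $\cC$ that contains the deterministic Markov policies, so the model has level $\rho$. With $\rho=1$ and Markov policies, it is the episodic state-adversarial MDP of \cite{zhang2020}.

\paragraph{Learning objective} The learner interacts with the unperturbed MDP for $K$ episodes. In episode $k$ it also outputs a policy $\hat\pi^k\in\cC$, which need not be the policy it plays. Following \cite{liu2023}, $\Reg(K)=\sum_{k=1}^K(V^*-V^{\hat\pi^k})$.

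\paragraph{Additional notations} We set $\iota=\log(12SAHK/\delta)$. For a kernel $p$ and a function $F_{h+1}$ of $\tau_{h+1}$, we write $pF_{h+1}$ and $\Var_pF_{h+1}$ for its mean and variance over $s_{h+1}\sim p_h(\cdot|s_h,a_h)$. Both are functions of $(\tau_h,a_h)$. We drop the arguments $(s_h,a_h)$ when they are clear. A hat refers to the empirical MDP $(\hP,\hR)$. The letters $c$ and $C$ denote positive absolute constants.

\section{Properties of the optimal robust policy}

For a rectangular model, backward induction gives the robust Bellman equations, as in \cite{liu2023}:
\begin{equation}\label{eq:bellman}
\begin{aligned}
V_h^\pi(s)&=\min_{q\in\Pi_{h,s}(\pi_h(\cdot|s))}\langle q,Q_h^\pi(s,\cdot)\rangle, & Q_h^\pi&=R_h+PV_{h+1}^\pi,\\
V_h^*(s)&=\max_{p\in\Delta_{\cA}}\min_{q\in\Pi_{h,s}(p)}\langle q,Q_h^*(s,\cdot)\rangle, & Q_h^*&=R_h+PV_{h+1}^*,
\end{aligned}
\end{equation}
with zero values at step $H+1$. General models have no such recursion, but their level controls the cost of robustness.

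\begin{lemma}\label{lem:level}
In a model of level $\rho$, every deterministic Markov policy satisfies $V^\pi\ge v^\pi-\lambda H$. In particular, $\Gamma\le\lambda H$.
\end{lemma}
\begin{proof}
Couple the trajectories of $\pi$ and $\sigma\in\Pi(\pi)$ until their actions first differ. They differ with probability at most $\lambda$, and returns lie in $[0,H]$. For the second claim, take an ordinary optimal policy.
\end{proof}

The next example is the source of our lower bound. It shows that, under observation attacks, the robust value is a nonsmooth function of the state distribution.

\begin{lemma}\label{lem:kink}
Let $y^0,y^1$ be adjacent in $\cG$. The state is $y^1$ with probability $x$ and $y^0$ otherwise, and the agent must guess it from one observation. Define
\[
\varphi(x)=\min\{\rho,\,x,\,1-x\}.
\]
Some deterministic rule errs with probability at most $\varphi(x)$ under every attack. The attack that swaps $y^0$ and $y^1$ with overall probability $\varphi(x)$ makes every rule err with probability at least $\varphi(x)$.
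\end{lemma}
\begin{proof}
The two constant guesses err with probability $x$ and $1-x$. Guessing $y^1$ exactly when it is observed errs with probability at most $\rho$. The swap attack is feasible because $\varphi=\varphi(x)\le\rho$. Since $\varphi\le x\le1-\varphi$, its Bayes error is
\[
\min\{(1-x)(1-\varphi),\,x\varphi\}+\min\{(1-x)\varphi,\,x(1-\varphi)\}=x\varphi+(1-x)\varphi=\varphi.\qedhere
\]
\end{proof}

\section{Algorithm and main results}

We now present RUSE, listed in Algorithm~\ref{alg:ruse}. Its idea is to build one empirical MDP that evaluates every policy well, and evaluates nearly optimal policies much better. Robust planning is then done inside this MDP.

\subsection{Algorithm description}

Each episode has two parts.
\begin{itemize}
\item Lines 3--6 and 8 (Exploration). Imagine that a visit to $(h,s,a)$ stops the episode with probability $\kappa_h(s,a)$, which is large when there are few samples. The algorithm plays the policy that maximizes the stopping probability in the empirical MDP. The maximum $w_k$ measures the remaining uncertainty.
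\item Line 7 (Robust planning). The algorithm outputs an optimal robust policy of the empirical MDP. For a rectangular model, this policy is computed at all $(h,s)$ by \eqref{eq:bellman}.
\end{itemize}
Only line 7 uses the execution model. The other lines take $\cO(S^2AH)$ operations per episode. For general models, planning can be hard even when the MDP is known \cite{mcmahan2024}, and our guarantees concern the number of samples.

\begin{algorithm}[htb]
\caption{RUSE (Robust planning after Uncertainty-Seeking Exploration)}\label{alg:ruse}
\begin{algorithmic}[1]
\STATE Initialize $N_h(s,a)=0$, $\hR_h(s,a)=0$ and $\hP_h(\cdot|s,a)$ uniform for all $(h,s,a)$. Set $W_{H+1}=0$.
\FOR{episode $k=1,\dots,K$}
\FOR{step $h=H,\dots,1$}
\STATE Set $\kappa_h(s,a)=\min\{1,5S\iota/N_h(s,a)\}$ for all $(s,a)$, where $1/0=\infty$.
\STATE Set $W_h(s)=\max_a\big[\kappa_h+(1-\kappa_h)\hP W_{h+1}\big](s,a)$ for all $s$, with maximizer $\sigma_h^k(s)$.
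\ENDFOR
\STATE Set $w_k=W_1(s_1)$. \textbf{Output} an optimal robust policy $\hat\pi^k$ of the MDP $(\hP,\hR)$.
\STATE Play $\sigma^k$ for one episode. Update the counts $N$ and the empirical means $\hR$, $\hP$.
\ENDFOR
\RETURN $\pi^{out}=\hat\pi^k$ for the episode $k$ with the smallest $w_k$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical guarantee}

\begin{theorem}\label{thm:rect}
Fix a rectangular model and $\delta\in(0,1]$. With probability at least $1-\delta$, Algorithm~\ref{alg:ruse} satisfies:
\begin{itemize}
\item $V^*-V^{\pi^{out}}\le\epsilon$, if $K\ge C\iota^2(SAH^3/\epsilon^2+S^2AH^3/\epsilon)$.
\item $\Reg(K)\le\cO(\sqrt{SAH^3K}\,\iota+S^2AH^3\iota^2)$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:general}
Fix $\delta\in(0,1]$. With probability at least $1-\delta$, simultaneously for all execution models, Algorithm~\ref{alg:ruse} satisfies:
\begin{itemize}
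\item $V^*-V^{\pi^{out}}\le\epsilon$, if $K\ge C\iota^2\big((1+S\Gamma/H)SAH^3/\epsilon^2+S^2AH^2/\epsilon\big)$.
\item $\Reg(K)\le\cO\big(\sqrt{(1+S\Gamma/H)SAH^3K}\,\iota+S^2AH^2\iota^2\big)$.
\end{itemize}
\end{theorem}

In Theorem~\ref{thm:general}, the execution model may even be chosen after the data have been seen. The next theorem shows that the factor $1+S\Gamma/H$ cannot be improved, even for one model known in advance. Define
\[
\cR(K,m)=\min\{HK,\sqrt{SAH^3K}\}+\min\{\lambda HK,\sqrt{\lambda m\,SAH^3K}\}.
\]

\begin{theorem}\label{thm:lower}
Let $S,A\ge2$, $H\ge2\lceil\log_AS\rceil+4$, $K\ge1$ and $\rho\in[0,1]$. Consider observation attacks on a graph with $m\ge0$ vertex-disjoint edges $\{y_j^0,y_j^1\}$ such that either
\begin{itemize}
\item[(i)] the sets $B(y_j^0)\cup B(y_j^1)$ are pairwise disjoint, or
\item[(ii)] $m\le A-1$ and $\rho\le1/3$.
\end{itemize}
There is a distribution over MDPs, with a common reward function, under which every policy $\hat\pi\in\cC$ learned from at most $K$ episodes satisfies
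\[
\E[V^*-V^{\hat\pi}]\ge\frac{c\,\cR(K,m)}{K\log^3(2SA)}.
\]
Hence every algorithm has $\E[\Reg(K)]\ge c\,\cR(K,m)/\log^3(2SA)$ on some MDP.
\end{theorem}

\begin{corollary}\label{cor:minimax}
For every model of level $\rho$ and every $K$, expected regret $\widetilde\cO(\cR(K,S))$ is achievable. For $S,A,H$ as in Theorem~\ref{thm:lower}, the minimax expected regret under observation attacks is $\widetilde\Theta(\cR(K,S))$ in each of the following cases:
\begin{itemize}
\item $\cG$ has degree $\cO(1)$ and no isolated vertex, and $\rho\in[0,1]$.
\item $\cG$ is complete, $A=\Omega(S)$ and $\rho\le1/3$.
\end{itemize}
In these cases, the minimax expected suboptimality after $K$ episodes is $\widetilde\Theta(\cR(K,S)/K)$.
\end{corollary}

The first case includes a grid world whose sensor can be off by one cell. Ignoring logarithmic factors, the sample complexity is
\[
\frac{SAH^3}{\epsilon^2}\quad\text{for }\epsilon\gg\lambda H,
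\qquad\qquad
(1+\lambda S)\,\frac{SAH^3}{\epsilon^2}\quad\text{for }\epsilon\ll\lambda H.
\]
Above accuracy $\lambda H$, it is optimal to ignore the attacker. When $\lambda S\gg1$, the minimax error then stays at $\lambda H$ for all $K$ between $SAH/\lambda^2$ and $S^2AH/\lambda$. When $\rho\ge1/H$, learning one robust policy takes enough episodes to evaluate every policy.

\section{Proof sketch}\label{sec:sketch}

This section states the main lemmas and derives Theorems~\ref{thm:rect} and~\ref{thm:general} and Corollary~\ref{cor:minimax}. The lemmas are proved in Appendix~\ref{app:upper}, and Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:lower}. The quantities $\hP$, $\hR$, $\kappa$ and $W$ take their values from line 7 of episode $k$.

\subsection{Concentration and exploration}

Let $u_k$ be the expectation of $\sum_h\kappa_h(s_h,a_h)$ under $(P,\sigma^k)$, given the past episodes. Define $\mathcal E$ as the event that $\sum_ku_k\le14S^2AH\iota^2$ and that, at every $(k,h,s,a)$,
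\begin{align}
|\hR_h-R_h|&\le\sqrt{\kappa_h/S}+\kappa_h,\label{eq:ER}\\
|(\hP-P)f|&\le2\sqrt{\kappa_h\min\{\Var_Pf,\Var_{\hP}f\}}+b\kappa_h&&\text{for all }b>0,\ f:\cS\to[0,b],\label{eq:Eall}\\
|(\hP-P)f|&\le2\sqrt{\kappa_h\Var_{\hP}f/S}+H\kappa_h&&\text{for }f=v_{h+1}^*.\label{eq:Efix}
\end{align}
For Theorem~\ref{thm:rect}, we also require \eqref{eq:Efix} for $f=V^*_{h+1}$. For Theorem~\ref{thm:general}, the event does not depend on the execution model.

\begin{lemma}\label{lem:event}
$\mathbb P(\mathcal E)\ge1-\delta$.
\end{lemma}

\begin{lemma}\label{lem:explore}
On $\mathcal E$, $\sum_{k=1}^Kw_k\le532\,S^2AH\iota^2$.
\end{lemma}

\subsection{Regret analysis}

The key step is to split the value of any policy as $v^\sigma=v^*-(v^*-v^\sigma)$. The first part is a fixed function, so it obeys the sharp bound \eqref{eq:Efix}. The second part obeys only \eqref{eq:Eall}, which is weaker by a factor of $\sqrt S$. However, it is a nonnegative supermartingale, so its total variance is at most $2H$ times its initial value.

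\begin{lemma}\label{lem:eval}
On $\mathcal E$, for every episode $k$ and every policy $\sigma$,
\[
|\hat v^\sigma-v^\sigma|\le11H\sqrt{w_k/S}+4\sqrt{Hw_k(v^*-v^\sigma)}+13Hw_k.
\]
\end{lemma}

\begin{lemma}\label{lem:general}
On $\mathcal E$, for every execution model, $V^*-V^{\hat\pi^k}\le44H\sqrt{w_k/S}+16\sqrt{H\Gamma w_k}+84Hw_k$.
\end{lemma}

\begin{lemma}\label{lem:rect}
On $\mathcal E$, for the fixed rectangular model, $V^*-V^{\hat\pi^k}\le48H\sqrt{w_k/S}+684H^2w_k$.
\end{lemma}

\subsection{Lower bound}

In our hard instance, the agent chooses one of about $SA$ arms. The arm leads to one of about $m$ pairs of confusable states, where a wrong guess is fatal. By Lemma~\ref{lem:kink}, the risk of the arm is proportional to $\sum_j\varphi(x_j)$, where $x_j$ describes how it splits its probability within pair $j$. We place all the $x_j$ near a kink of $\varphi$.

Because of the kink, two priors on $x_j$ can have many equal moments and still give different means to $\varphi(x_j)$. One special arm is drawn from the better prior, and the other arms from the worse one. The priors are indistinguishable until the learner has enough samples to estimate the individual $x_j$. To find the special arm, the learner must therefore estimate about $m$ parameters for a constant fraction of the arms. Repeating this about $H/\log S$ times per episode gives the dependence on $H$.

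\paragraph{Putting all together} By Lemma~\ref{lem:explore} and the Cauchy--Schwarz inequality,
\[
\sum_k\sqrt{w_k}\le C\iota\sqrt{S^2AHK},\qquad\min_kw_k\le CS^2AH\iota^2/K.
\]
Substituting these bounds and Lemma~\ref{lem:explore} into Lemmas~\ref{lem:rect} and~\ref{lem:general} proves Theorems~\ref{thm:rect} and~\ref{thm:general}.

For the upper bound in Corollary~\ref{cor:minimax}, take $\delta=1/K$. The failure event then adds at most $H\le\cR(K,S)$ to the expected regret. There are two cases.
\begin{itemize}
\item If $\lambda K\ge S^2AH$, use Theorem~\ref{thm:general} with $\Gamma\le\lambda H$. Both minima in $\cR(K,S)$ equal their square-root terms, and $S^2AH^2\le\sqrt{\lambda S^2AH^3K}$.
\item If $\lambda K<S^2AH$, the second minimum equals $\lambda HK$. Use the algorithm of \cite[Theorem 1]{zhang2024}. For every $K$, with probability at least $1-\delta$, it plays deterministic Markov policies $\pi^k$ with
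\[
\sum_k(v^*-v^{\pi^k})\le C\min\big\{HK,\sqrt{SAH^3K\iota^5}\big\}.
\]
Output these policies. By Lemma~\ref{lem:level}, $V^*-V^{\pi^k}\le v^*-v^{\pi^k}+\lambda H$.
\end{itemize}
Returning the output of a uniformly random episode gives expected suboptimality $\widetilde\cO(\cR(K,S)/K)$.

For the lower bound, suppose that $\cG$ has maximum degree $b$ and no isolated vertex. A greedy choice gives at least $S/(b+1)^4$ vertices at pairwise distance at least $5$. Pairing each with a neighbor gives edges that satisfy (i). If $\cG$ is complete, (ii) holds with $m=\min\{\lfloor S/2\rfloor,A-1\}$. In both cases of the corollary, Theorem~\ref{thm:lower} applies with $m=\Omega(S)$.

\section{Conclusion}

We have determined the worst-case statistical price of policy execution uncertainty. Every rectangular uncertainty set can be learned at the non-robust rate. A general set of level $\rho$ can multiply the sample complexity by $1+S\min\{1,\rho H\}$, and local attacks on the observations already do so. Our bounds are tight only up to logarithmic factors. They also leave open the exact rate for dense confusion graphs with few actions.

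\appendix

\section{Proof of the upper bounds}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:event}}

Inequalities \eqref{eq:ER}--\eqref{eq:Efix} are trivial when $\kappa_h=1$. Fix $(h,s,a)$ and a count $n\le K$ with $\kappa_h=5S\iota/n<1$. We may draw the samples of $(h,s,a)$ in advance, so the first $n$ of them are i.i.d.

\paragraph{Rewards} By Hoeffding's inequality, $|\hR_h-R_h|\le\sqrt{\iota/(2n)}$ except with probability $2e^{-\iota}$. This gives \eqref{eq:ER}.

\paragraph{All functions} The method of types gives $\mathbb P(\mathrm{KL}(\hP\|P)>t)\le(n+1)^Se^{-nt}$ \cite[Theorem 11.2.1]{cover2006}. So, except with probability $e^{-\iota}$,
\[
\sum_{s'}\Big(\sqrt{\hP(s')}-\sqrt{P(s')}\Big)^2\le\mathrm{KL}(\hP\|P)\le2S\iota/n\le\kappa_h.
\]
For $\{p,p'\}=\{P,\hP\}$, write $p'-p=2\sqrt p\,(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$. Summing against $f-pf$ and using Cauchy--Schwarz gives $|(p'-p)f|\le2\sqrt{\kappa_h\Var_pf}+b\kappa_h$. This is \eqref{eq:Eall}.

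\paragraph{Fixed functions} Consider $n\ge2$ i.i.d.\ variables in $[0,H]$ with unbiased sample variance $V_n$. By \cite[Theorem 4]{maurer2009}, applied to both tails, the sample mean is within
\[
\sqrt{2V_n\iota/n}+\frac{7H\iota}{3(n-1)}
\]
of the mean, except with probability $4e^{-\iota}$. Since $V_n\le2\Var_{\hP}f$ and $n-1\ge n/2$, this gives \eqref{eq:Efix}. We apply it to at most two functions.

\paragraph{Visits} Let $Y_k\in[0,H]$ be the realized value of $\sum_h\kappa_h(s_h,a_h)$ in episode $k$. Each $(h,s,a)$ is visited at most once per episode, so
\[
\sum_kY_k\le SAH\big(1+5S\iota(1+\log K)\big)\le6S^2AH\iota^2.
\]
Because $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\big(\sum_{i\le k}(u_i/2-Y_i)/H\big)$ is a supermartingale. By Markov's inequality, $\sum_ku_k\le2\sum_kY_k+2H\iota\le14S^2AH\iota^2$, except with probability $e^{-\iota}$.

The total failure probability is at most $(11SAHK+1)e^{-\iota}\le\delta$. \qed

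\subsection{Two bounds on the total variance}

In this subsection, $\sigma$ is a policy, $p$ is a kernel, and $\E$ is the expectation under $(p,\sigma)$. The functions $F_h(\tau_h)$, $h\le H+1$, take values in $[0,b]$. The weights $Z_h(\tau_h)$ satisfy $1=Z_1\ge Z_2\ge\dots\ge Z_{H+1}\ge0$. We set
\[
T=\E\sum_{h=1}^HZ_h\Var_pF_{h+1}.
\]

\begin{lemma}\label{lem:tv}
Suppose that $\E[F_{h+1}|\tau_h]\le F_h+\E[\zeta_h|\tau_h]$ for functions $\zeta_h(\tau_h,a_h)\ge0$. Then $T\le2b\big(F_1+\E\sum_hZ_h\zeta_h\big)$.
\end{lemma}
\begin{proof}
On $[0,b]$, the function $\psi(t)=t(2b-t)$ is nonnegative, increasing and $2b$-Lipschitz. By the law of total variance,
\begin{align*}
\E[\psi(F_{h+1})|\tau_h]&=\psi(\E[F_{h+1}|\tau_h])-\mathrm{Var}(F_{h+1}|\tau_h)\\
&\le\psi(F_h)+\E[2b\zeta_h-\Var_pF_{h+1}|\tau_h].
\end{align*}
Multiply by $Z_h$, use $Z_{h+1}\le Z_h$ on the left, take expectations and sum over $h$. The sum telescopes, and $\psi(F_1)\le2bF_1$.
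\end{proof}

\begin{lemma}\label{lem:change}
Assume $\mathcal E$, let $\{p,p'\}=\{P,\hP\}$, and let $u\ge\E\sum_hZ_h\kappa_h$. If $F$ is a supermartingale under $(p',\sigma)$, then
\[
T\le4bF_1+20b^2u,\qquad\Sigma:=\E\sum_hZ_h|(\hP-P)F_{h+1}|\le4\sqrt{bF_1u}+10bu.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:Eall} and Cauchy--Schwarz, $\Sigma\le2\sqrt{uT}+bu$. Lemma~\ref{lem:tv} applies with $\zeta_h=|(\hP-P)F_{h+1}|$ and gives
\[
T\le2bF_1+4b\sqrt{uT}+2b^2u\le2bF_1+T/2+10b^2u.
\]
This is the first claim. Substituting it into the bound on $\Sigma$ gives the second.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:explore}}

By induction, $W_h\in[0,1]$. At the action chosen by $\sigma^k$, we have $0\le W_h-\hP W_{h+1}\le\kappa_h$. So $F_h=W_h(s_h)$ is a supermartingale under $(\hP,\sigma^k)$. Apply Lemma~\ref{lem:change} with $p=P$, $b=1$, $Z_h=1$ and $u=u_k$. Then
\[
w_k=\E\sum_h(W_h-PW_{h+1})\le u_k+\Sigma\le11u_k+4\sqrt{w_ku_k}\le19u_k+w_k/2.
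\]
Thus $w_k\le38u_k$, and we sum over $k$. \qed

\subsection{Proof of Lemma~\ref{lem:eval}}

From now on we write $w=w_k\in(0,1]$, we let $\hE$ be the expectation under $(\hP,\sigma)$, and we take
\[
Z_h=\prod_{i<h}\big(1-\kappa_i(s_i,a_i)\big).
\]
Backward induction gives $\hE[\sum_{i\ge h}Z_i\kappa_i|\tau_h]\le Z_hW_h(s_h)$ for every policy $\sigma$. Together with \eqref{eq:ER} and Cauchy--Schwarz, this yields
\begin{equation}\label{eq:kill}
\hE\sum_hZ_h\kappa_h\le w,\qquad\hE\sum_hZ_h|\hR_h-R_h|\le\sqrt{Hw/S}+w.
\end{equation}

Let $d_h=|\hat v_h^\sigma-v_h^\sigma|\le H$. Subtract the Bellman equations of $\sigma$ in the two MDPs, and use $\hP d_{h+1}\le H\kappa_h+(1-\kappa_h)\hP d_{h+1}$. This gives
\[
d_h\le\hE\big[\,|\hR_h-R_h|+|(\hP-P)v_{h+1}^\sigma|+H\kappa_h+(1-\kappa_h)d_{h+1}\,\big|\,\tau_h\big].
\]
Set $G_h=v_h^*(s_h)-v_h^\sigma(\tau_h)\in[0,H]$. Unrolling the recursion and using \eqref{eq:kill},
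\begin{equation}\label{eq:unroll}
d_1\le\sqrt{Hw/S}+2Hw+\hE\sum_hZ_h|(\hP-P)v_{h+1}^*|+\hE\sum_hZ_h|(\hP-P)G_{h+1}|.
\end{equation}
For every action, $v_h^*\ge R_h+Pv_{h+1}^*$. Hence both $v_h^*(s_h)$ and $G_h$ are supermartingales under $(P,\sigma)$, and Lemma~\ref{lem:change} applies to them with $p=\hP$, $b=H$ and $u=w$.

For $v^*$, the lemma gives $T\le24H^2$. By \eqref{eq:Efix} and Cauchy--Schwarz, the first sum in \eqref{eq:unroll} is at most $2\sqrt{Tw/S}+Hw\le10H\sqrt{w/S}+Hw$. For $G$, the lemma bounds the second sum by $4\sqrt{HG_1w}+10Hw$. Adding the terms proves the claim. \qed

\subsection{Proof of Lemma~\ref{lem:general}}

Let $t\in(0,1/2]$ and $\alpha=11H\sqrt{w/S}+13Hw+4Hw/t$. By Lemma~\ref{lem:eval} and the AM--GM inequality, every policy $\sigma$ satisfies
\[
(1-t)(v^*-v^\sigma)-\alpha\le v^*-\hat v^\sigma\le(1+t)(v^*-v^\sigma)+\alpha.
\]
These inequalities are preserved when we maximize over $\sigma\in\Pi(\pi)$. Since $\hat\pi=\hat\pi^k$ is optimal in the empirical MDP,
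\[
(1-t)(v^*-V^{\hat\pi})-\alpha\le v^*-\hat V^{\hat\pi}\le v^*-\hat V^{\pi^*}\le(1+t)\Gamma+\alpha.
\]
Now $v^*-V^{\hat\pi}=\Gamma+(V^*-V^{\hat\pi})$, so $V^*-V^{\hat\pi}\le4t\Gamma+4\alpha$. The choice $t=\min\{1/2,2\sqrt{Hw/\Gamma}\}$ gives $4t\Gamma+16Hw/t\le16\sqrt{H\Gamma w}+32Hw$, and the claim follows. \qed

\subsection{Proof of Lemma~\ref{lem:rect}}

Let $\hat V_h,\hat Q_h$ be the optimal robust values in the empirical MDP. Let $V_h,Q_h$ be the true robust values of $\hat\pi=\hat\pi^k$, and let $\pi^*$ attain the maxima in \eqref{eq:bellman}. Define
\[
d_h=\max\{V_h^*-\hat V_h,\ \hat V_h-V_h\},\qquad g_h=V_h^*-V_h,\qquad e_h=|\hR_h-R_h|+|(\hP-P)V_{h+1}^*|.
\]
We have $0\le g_h\le\min\{H,2d_h\}$ and $0\le d_h\le H$. Therefore $\Var_{\hP}g_{h+1}\le2H\hP d_{h+1}$, and \eqref{eq:Eall} with AM--GM gives
\begin{equation}\label{eq:g}
|(\hP-P)g_{h+1}|\le\hP d_{h+1}/H+3H^2\kappa_h.
\end{equation}

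\paragraph{Choice of a policy} At each $(h,s)$ we find a distribution $q=\sigma_h(\cdot|s)$ such that
\begin{align}
d_h(s)&\le\big\langle q,\ e_h+3H^2\kappa_h+(1+1/H)\hP d_{h+1}\big\rangle,\label{eq:rec}\\
\langle q,\hP V_{h+1}^*\rangle&\le V_h^*(s)+\big\langle q,\ e_h+3H^2\kappa_h+3\hP d_{h+1}\big\rangle.\label{eq:drift}
\end{align}

Suppose first that $d_h(s)=V_h^*(s)-\hat V_h(s)$. Let $q$ minimize $\langle q,\hat Q_h\rangle$ over $\Pi_{h,s}(\pi_h^*(\cdot|s))$. Then
\[
\langle q,\hat Q_h\rangle\le\hat V_h(s)\le V_h^*(s)\le\langle q,Q_h^*\rangle.
\]
Inequality \eqref{eq:rec} follows from $Q_h^*-\hat Q_h\le e_h+\hP d_{h+1}$. Inequality \eqref{eq:drift} follows from $\hP V_{h+1}^*\le\hat Q_h+\hP d_{h+1}$.

Otherwise $d_h(s)=\hat V_h(s)-V_h(s)$. Let $q$ minimize $\langle q,Q_h\rangle$ over $\Pi_{h,s}(\hat\pi_h(\cdot|s))$. Then $\langle q,Q_h\rangle=V_h(s)\le V_h^*(s)$ and $\langle q,\hat Q_h\rangle\ge\hat V_h(s)$. Both inequalities follow from \eqref{eq:g} and
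\begin{align*}
\hat Q_h-Q_h&\le e_h+|(\hP-P)g_{h+1}|+\hP d_{h+1},\\
\hP V_{h+1}^*&\le Q_h+e_h+Pg_{h+1}\le Q_h+e_h+2\hP d_{h+1}+|(\hP-P)g_{h+1}|.
\end{align*}

\paragraph{Recursing on $h$} Let $\Xi=\hE\sum_hZ_h(e_h+5H^2\kappa_h)$ under this policy $\sigma$. We again use $\hP d_{h+1}\le H\kappa_h+(1-\kappa_h)\hP d_{h+1}$. From \eqref{eq:rec},
\[
\hE[Z_hd_h]\le\hE[Z_h(e_h+5H^2\kappa_h)]+(1+1/H)\,\hE[Z_{h+1}d_{h+1}],
\]
so $\hE[Z_hd_h]\le3\Xi$ for every $h$.

By \eqref{eq:drift}, Lemma~\ref{lem:tv} applies to $F_h=V_h^*(s_h)$ with $p=\hP$ and $\zeta_h=e_h+6H^2\kappa_h+3(1-\kappa_h)\hP d_{h+1}$. Since $\hE\sum_hZ_h\zeta_h\le2\Xi+9H\Xi\le11H\Xi$, we get $T\le2H^2+22H^2\Xi$. Then \eqref{eq:Efix} and \eqref{eq:kill} give
\[
\Xi\le\sqrt{Hw/S}+2\sqrt{Tw/S}+7H^2w\le4H\sqrt{w/S}+10H\sqrt{\Xi w}+7H^2w.
\]
As $10H\sqrt{\Xi w}\le\Xi/2+50H^2w$, we obtain $\Xi\le8H\sqrt{w/S}+114H^2w$. Finally, $V^*-V^{\hat\pi}\le2d_1(s_1)\le6\Xi$. \qed

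\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We describe a common structure for the hard MDPs and prove a lower bound for it. We then give one family of MDPs for each term of $\cR(K,m)$. Throughout, set
\[
\Lambda=\log(2SA),\quad d=\lceil\log_AS\rceil,\quad L=\Big\lfloor\frac{H}{2d+4}\Big\rfloor,\quad M=(S-1)A,\quad n=\Big\lfloor\frac{8K}{M}\Big\rfloor.
\]
The assumptions give $L\ge1$, $L\ge cH/\Lambda$ and $M\ge\max\{2,SA/2\}$.

\subsection{The common structure}

One state $\dagger$ is \emph{dead}: it is absorbing and gives no reward. The other $S-1$ states are live, and one of them, the \emph{root}, is the initial state. An episode starts with $L$ rounds of $d+2$ steps each, with no rewards. A live agent begins each round at the root.
\begin{enumerate}
\item In the first $d$ steps, transitions are deterministic and stay among live states. They are chosen so that every live state is reached by some action sequence. This is possible because $A^d\ge S$ and transitions may depend on the step.
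\item In step $d+1$, the state and the action form an \emph{arm} $i\in[M]$. The next state, called the \emph{outcome}, is drawn from a distribution that depends on the round $\ell$ and the arm $i$. These distributions are the only unknown parameters.
\item Step $d+2$ is a \emph{test}. It moves the agent to the root or to $\dagger$, by a known deterministic rule.
\end{enumerate}
After the last round, all states are absorbing, and live states give reward $1$ for the remaining $H'\ge H/2$ steps.

The prior is independent across rounds. In round $\ell$, a \emph{special} arm $I_\ell$ is chosen uniformly, and the other arms are \emph{ordinary}. Given $I_\ell$, the outcome distributions of the arms are drawn independently, from one law for ordinary arms and another for the special arm. Each arm has a \emph{risk} $\mu_{\ell,i}\in[0,1/(2L)]$, determined by its outcome distribution. Both families will satisfy the following properties, for some $g>0$.
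\begin{itemize}
\item[(P1)] For any arms $i_1,\dots,i_L$, some deterministic Markov policy survives all rounds with probability at least $\prod_\ell(1-\mu_{\ell,i_\ell})$ under every attack.
\item[(P2)] There is an attack, acting only at tests and using only the parameters of the current round, under which any agent that pulls arm $i$ in round $\ell$ dies in that round with conditional probability at least $\mu_{\ell,i}$.
\item[(P3)] The laws of $n$ outcomes of an ordinary arm and of a special arm, each averaged over the prior, are within $1/8$ in total variation.
\item[(P4)] In each round, with probability at least $7/8$, we have $\mu_{\ell,i}\ge\mu_{\ell,I_\ell}+g$ for all $i\ne I_\ell$.
\end{itemize}

\begin{lemma}\label{lem:skeleton}
Under (P1)--(P4), every $\hat\pi$ learned from at most $K$ episodes satisfies $\E[V^*-V^{\hat\pi}]\ge HLg/32$.
\end{lemma}
\begin{proof}
Run $\hat\pi$ against the attack of (P2). Let $z_{\ell,i}$ be the probability that it pulls arm $i$ in round $\ell$, given that it is alive at the start of that round. If that event is null, set $z_{\ell,i}=1/M$. Note that $z_{\ell,i}$ is a function of $\hat\pi$ and of the parameters of earlier rounds only.

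Put $\bar\mu_\ell=\sum_iz_{\ell,i}\mu_{\ell,i}$ and $\mu_\ell^*=\min_i\mu_{\ell,i}$. By (P1) and (P2),
\begin{equation}\label{eq:loss}
V^*-V^{\hat\pi}\ge H'\Big(\prod_\ell(1-\mu_\ell^*)-\prod_\ell(1-\bar\mu_\ell)\Big)\ge\frac H4\sum_\ell(\bar\mu_\ell-\mu_\ell^*).
\end{equation}
For the last step, replace the factors one at a time. The product of the other factors is always at least $(1-1/(2L))^L\ge1/2$.

Fix $\ell$ and condition on the parameters of all other rounds. Draw the sequence of training outcomes of each arm in advance. Let $\E_i$ denote expectation given $I_\ell=i$, and let $\E_0$ denote expectation when all arms of round $\ell$ are ordinary. The two experiments differ only in the law of the sequence of arm $i$. In both, this sequence is independent of the other sequences and of the learner's randomness.

Let $n_i$ be the number of training pulls of arm $i$ in round $\ell$, and define
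\[
\Phi_i=\max\big\{z_{\ell,i},\ \mathbf 1\{n_i>n\}\big\}\in[0,1].
\]
The variable $\Phi_i$ depends on the sequence of arm $i$ only through its first $n$ entries. Indeed, with the other randomness fixed, these entries decide whether an $(n+1)$-st pull occurs. If it occurs, then $\Phi_i=1$, and otherwise they also determine $\hat\pi$. By (P3),
\[
\E_iz_{\ell,i}\le\E_i\Phi_i\le\E_0\Phi_i+1/8.
\]
Since $\sum_in_i\le K$, we have $\sum_i\Phi_i\le1+K/(n+1)\le1+M/8$. Averaging over $i$ gives
\[
\E z_{\ell,I_\ell}\le1/M+1/4\le3/4.
\]
The difference $\bar\mu_\ell-\mu_\ell^*$ is nonnegative, and it is at least $g(1-z_{\ell,I_\ell})$ on the event in (P4). Its expectation is therefore at least $g(1/4-1/8)=g/8$. Substitute this into \eqref{eq:loss}.
\end{proof}

\subsection{The first family}

Let $\theta=\min\{1,\sqrt{ML/(256K)}\}$. The outcome of an arm is $\dagger$ with probability $\mu_{\ell,i}$ and the root otherwise. We take $\mu_{\ell,i}=1/(2L)$ for ordinary arms and $\mu_{\ell,i}=(1-\theta)/(2L)$ for the special arm. The test sends every live state to the root.

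A policy that ignores its observations can pull any prescribed arms, which gives (P1). Property (P2) holds with no attack, and (P4) holds with $g=\theta/(2L)$. The KL divergence of a special outcome from an ordinary one is at most their $\chi^2$ divergence, which is at most $\theta^2/L$. Pinsker's inequality bounds the distance in (P3) by $\sqrt{n\theta^2/(2L)}\le1/8$. By Lemma~\ref{lem:skeleton},
\begin{equation}\label{eq:first}
\E[V^*-V^{\hat\pi}]\ge\frac{H\theta}{64}\ge\frac{cH}{\sqrt\Lambda}\min\Big\{1,\sqrt{SAH/K}\Big\}.
\end{equation}

\subsection{Two priors with equal moments}

The following lemma uses the duality argument of \cite{lepski1999,cai2011}.

\begin{lemma}\label{lem:moments}
Let $f:[-1,1]\to[-1,0]$ be continuous with $f(t)=t$ for $t\le0$, and let $D\ge1$ be an integer. There are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $D$ and $\int f\,d\nu_0-\int f\,d\nu_1\ge1/(48D^2)$.
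\end{lemma}
\begin{proof}
Let $q$ be a best uniform approximation of $f$ by a polynomial of degree at most $D$, and let $\eta\le1$ be its error. Then $|q|\le2$ on $[-1,1]$. Bernstein's inequality states that a polynomial $p$ of degree at most $D$ satisfies
\[
|p'(t)|\le\frac{D\max_{[-a,a]}|p|}{\sqrt{a^2-t^2}}\qquad\text{for }|t|<a.
\]
Applying it to $q$ with $a=1$, and then to $q'$ with $a=1/2$, gives $|q''|\le6D^2$ on $[-1/4,1/4]$. For $t=1/(12D^2)$,
\[
t\le|f(t)+f(-t)-2f(0)|\le4\eta+6D^2t^2=4\eta+t/2.
\]
So $\eta\ge1/(96D^2)$.

By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu$ of total variation norm $1$ that annihilates the polynomials of degree at most $D$ and has $\int f\,d\nu=\eta$. It annihilates constants, so its positive and negative parts each have mass $1/2$. Take $\nu_0=2\nu^+$ and $\nu_1=2\nu^-$.
\end{proof}

\subsection{The second family}

Assume that $\rho>0$ and $m\ge C_0\Lambda^5$, for a large absolute constant $C_0$. Use the endpoints of the $m$-th edge as the root and $\dagger$, and let $m'=m-1$. Set
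\[
x_0=\min\{\rho,1/2\},\quad\gamma=\min\Big\{1,\frac1{2x_0L}\Big\},\quad\theta=\min\Big\{1,\sqrt{\frac{m'M}{64\gamma x_0K}}\Big\},\quad D=\lceil\log_2(8m')\rceil.
\]
The function $\varphi$ is $1$-Lipschitz, is at most $x_0$, and equals $x$ on $[0,x_0]$. Hence Lemma~\ref{lem:moments} applies to
\[
f(t)=\frac{\varphi(x_0(1+\theta t))-x_0}{x_0\theta}
\]
and gives measures $\nu_0$ and $\nu_1$.

\paragraph{Construction} For each arm, draw $Y_1,\dots,Y_{m'}$ independently, from $\nu_0$ if the arm is ordinary and from $\nu_1$ if it is special. Put $x_j=x_0(1+\theta Y_j)\in[0,2x_0]$. With probability $1-\gamma$, the outcome of the arm is the root. Otherwise an index $j\in[m']$ is drawn uniformly, and the outcome is $y_j^1$ with probability $x_j$ and $y_j^0$ with probability $1-x_j$.

Label the actions $0,\dots,A-1$. Let $a^{(j)}=1$ in case (i) and $a^{(j)}=j$ in case (ii). At the test, the agent survives in $y_j^1$ exactly when it plays $a^{(j)}$. It survives in $y_j^0$ exactly when it does not play $a^{(j)}$. At the root it always survives. The risk of the arm is
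\begin{equation}\label{eq:risk}
\mu=\frac\gamma{m'}\sum_j\varphi(x_j)=\gamma x_0\Big(1+\frac\theta{m'}\sum_jf(Y_j)\Big)\le\gamma x_0\le\frac1{2L}.
\end{equation}

\paragraph{Proof of (P1)} Outside the tests, the policy ignores its observations and pulls the prescribed arms. It remains to give a test rule that, for each $j$, errs with probability at most $\varphi(x_j)$ when the index is $j$.

In case (i), the observation lies in $B(y_j^0)\cup B(y_j^1)$ and so identifies $j$. Use the rule of Lemma~\ref{lem:kink}, playing $1$ for the guess $y_j^1$ and $0$ for the guess $y_j^0$.

In case (ii), $1-x_j\ge1-2\rho\ge\rho$, so $\varphi(x_j)=\min\{\rho,x_j\}$. Play $a^{(j)}$ when $y_j^1$ is observed and $x_j>\rho$, and play $0$ on all other observations. If $x_j>\rho$, an error requires an attack, which has probability $\rho$. If $x_j\le\rho$, the action $a^{(j)}$ is never played at this test, and the error probability is $x_j$.

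\paragraph{Proof of (P2)} The attacker knows which arm was pulled. At the test it swaps $y_j^0$ and $y_j^1$ with probability $\varphi(x_j)$. Condition on the past and on $j$. By Lemma~\ref{lem:kink}, the agent dies with probability at least $\varphi(x_j)$.

\paragraph{Proof of (P3)} Which outcomes are the root, and which index the other outcomes have, follow the same law for both kinds of arm. Condition on this information, and let $t_j$ be the number of outcomes with index $j$. What remains is a string of $t_j$ bits for each $j$, and these strings are independent.

For one string $(b_1,\dots,b_t)$, the likelihood ratio given $Y_j=Y$ with respect to $\mathrm{Bernoulli}(x_0)^{\otimes t}$ is
\[
\prod_{l=1}^t(1+\theta Y\xi_l)=\sum_{U\subseteq[t]}(\theta Y)^{|U|}\prod_{l\in U}\xi_l,\qquad\xi_l=\frac{b_l-x_0}{1-x_0}.
\]
Under the reference law, the $\xi_l$ are independent with mean $0$ and variance $x_0/(1-x_0)\le2x_0$. So the products $\prod_{l\in U}\xi_l$ are orthogonal.

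Integrate over $\nu_0$ and over $\nu_1$, and subtract. The terms with $|U|\le D$ cancel, and the remaining moments differ by at most $2$. The total variation distance $\mathrm{TV}_j$ between the two laws of the string is at most half the $L^2$ norm of this difference. Therefore
\[
\mathrm{TV}_j^2\le\sum_{r>D}\binom{t_j}{r}(2x_0\theta^2)^r.
\]
The count $t_j$ is binomial with parameters $n$ and $\gamma/m'$, so $\E\binom{t_j}r=\binom nr(\gamma/m')^r\le(n\gamma/m')^r$. Our choice of $\theta$ gives $2x_0\theta^2n\gamma/m'\le1/4$. Hence
\[
\E\,\mathrm{TV}_j^2\le\sum_{r>D}4^{-r}\le4^{-D}.
\]
The distance in (P3) is at most $\sum_j\E\,\mathrm{TV}_j\le m'2^{-D}\le1/8$.

\paragraph{Proof of (P4)} By Hoeffding's inequality, the averages $\frac1{m'}\sum_jf(Y_j)$ of all $M$ arms of a round are within $1/(192D^2)$ of their means, except with probability
\[
2M\exp\big(-2m'/(192D^2)^2\big).
\]
Since $D\le C\Lambda$ and $\log(16M)\le C\Lambda$, this probability is at most $1/8$ when $C_0$ is large. By \eqref{eq:risk} and Lemma~\ref{lem:moments}, (P4) holds with $g=\gamma x_0\theta/(96D^2)$.

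\paragraph{The resulting bound} Let $\lambda'=\gamma x_0L=\min\{x_0L,1/2\}$. Since $x_0\ge\rho/2$ and $L\ge cH/\Lambda$, we have $\lambda'\ge c\lambda/\Lambda$. Lemma~\ref{lem:skeleton} gives
\begin{equation}\label{eq:second}
\E[V^*-V^{\hat\pi}]\ge\frac{cH}{D^2}\min\Big\{\lambda',\sqrt{\frac{\lambda'm'ML}{64K}}\Big\}\ge\frac{cH}{\Lambda^3}\min\Big\{\lambda,\sqrt{\lambda m\,SAH/K}\Big\}.
\end{equation}

\subsection{Completing the proof}

If $\rho=0$ or $m<C_0\Lambda^5$, then
\[
\min\Big\{\lambda,\sqrt{\lambda m\,SAH/K}\Big\}\le C\Lambda^{5/2}\min\Big\{1,\sqrt{SAH/K}\Big\},
\]
so \eqref{eq:first} alone gives $\E[V^*-V^{\hat\pi}]\ge c\,\cR(K,m)/(K\Lambda^3)$. Otherwise, we obtain the same conclusion from whichever family has the larger bound in \eqref{eq:first} and \eqref{eq:second}.

The prior does not depend on the learner, and each output $\hat\pi^k$ is learned from at most $K$ episodes. Summing over $k$ gives the bound on the regret. \qed

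\end{document}
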